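\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{restated}{Theorem~\ref{thm:main} (Restated)}
\newcommand{\Ot}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\median}{median}

\title{A Short Proof for Minimum Cost Flow\\ in the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forster and de Vos showed that a minimum cost maximum flow in an $n$-vertex graph, with integral costs and capacities bounded by $M$, can be found in $\Ot(\sqrt n\log^3 M)$ rounds of the Broadcast Congested Clique. Their proof implements the linear program solver of Lee and Sidford and relies on its analysis. We give a short direct proof, which also lowers the bound to $\Ot(\sqrt n\log^2 M)$. Our algorithm maintains one potential per vertex and one weight per edge, and the flow is an explicit function of these. Apart from textbook facts, the only result we import is that sampling edges by leverage scores yields a spectral sparsifier.
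\end{abstract}

\section{Introduction}

The \emph{Broadcast Congested Clique (BCC)}~\cite{DKO14} is a model of distributed computing in which every vertex of the input graph is a processor that knows only its own edges. In a round, each processor publishes one short message, which all others can read. A vector with one entry per vertex is therefore cheap to share, while a vector with one entry per edge is not.

Forster and de Vos~\cite{FV22} proved that exact minimum cost maximum flow takes $\Ot(\sqrt n\log^3M)$ rounds in this model. They construct spanners of graphs with probabilistic edges, derive spectral sparsifiers and a Laplacian solver from them, and then implement the interior point method of Lee and Sidford~\cite{LS14,LS19}. This last step needs a Johnson--Lindenstrauss map with a short seed, two routines for Lewis weights, and a distributed projection onto a mixed norm ball. For the correctness and the $\Ot(\sqrt n)$ iteration count of the method, they refer to the long analysis in~\cite{LS19}.

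Later flow algorithms for the CONGEST model~\cite{Vos23}, for two-party communication~\cite{GJ25} and for streams~\cite{BSW26} also build on this method, or on its robust version by van den Brand et al.~\cite{BLL+21}. We are not aware of a proof of the BCC bound that avoids these analyses.

\paragraph{Our contributions.}
We prove the main theorem of~\cite{FV22} from scratch, including the iteration count, and save a factor $\log M$.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph on $n$ vertices whose costs are integers in $[-M,M]$ and whose capacities are integers in $[1,M]$. With high probability, a minimum cost maximum $s$-$t$ flow in $G$ can be computed in $\Ot(\sqrt n\log^2M)$ rounds of the Broadcast Congested Clique.
\end{theorem}

The proof uses no spanners, no dimension reduction and no theory of self-concordance. It does not need the existence, stability or computation of Lewis weights. The only derivatives taken along the path are first derivatives, and the core of the argument is a single calculation (Lemma~\ref{lm:step}). We do not optimize the powers of $\log n$, and we do not reprove the results of~\cite{FV22} on the Broadcast CONGEST model or on general linear programs.

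\paragraph{Overview.}
We turn the input into a circulation problem. Given vertex potentials $y$, an edge fills a fraction of its capacity that depends on its reduced cost through an arctangent. The width of this arctangent is proportional to $\mu w_e$, where $w_e$ is the weight of the edge and $\mu$ is a global parameter. Exactly one choice of $y$, the \emph{center}, makes this flow a circulation, and its cost is within $\mu\|w\|_1$ of the optimum.

We keep $w$ close to the leverage scores of the linearized network. This has three consequences. First, $\|w\|_1=O(n)$, which lets $\mu$ decrease at rate roughly $1/\sqrt n$. Second, sampling edges according to $w$ gives a spectral sparsifier (Section~\ref{sc:sparsify}). Third, one linear solve in this sparsifier, which each vertex does by itself, is enough to follow the center.

The difficulty is feedback: changing $w$ moves the center, which changes the scores that $w$ should match. In Section~\ref{sc:solver} we show that both responses are nonexpansive in the $w$-weighted norm. After a slight tilt of the conductances, any change of $\ln w$ moves $\ln(\text{score}/w)$ in an opposing direction. Hence we can simply raise the weights that are too small and lower those that are too large. Section~\ref{sc:flow} gives the reduction to circulations, which comes with explicit initial weights.

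Our algorithm is an interior point method, and much of its design is inherited. The weighted central path, the trigonometric barrier behind the arctangent, the tilt, the exponential potential, and the joint control of a weighted norm and the maximum norm all come from Lee and Sidford~\cite{LS14,LS19}. Our target weights are approximate regularized Lewis weights in their sense, and our clipping replaces their mixed norm projection. For one-sided constraints, van den Brand, Lee, Sidford and Song~\cite{BLSS20} already work with tilted leverage scores alone. The authors of~\cite{BLL+21} explain that this technique does not directly apply to two-sided constraints such as capacities, and return to Lewis weights. Both papers take steps with sparsified matrices. What we add is a monotonicity argument for two-sided constraints. It is short because we analyze the exact center and treat the computed potentials only as an estimate of it.

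\section{Preliminaries}
We fix the model and the notation, and then collect the facts on leverage scores that we need.

\subsection{Model}
In each round, every vertex broadcasts $O(\log n)$ bits. Random bits are private and local computation is unrestricted. We therefore let vertices compute with exact real numbers and round only what they broadcast. The input graph has no loops or parallel edges, but it may have opposite edges. A vertex knows $s$, $t$, $M\ge2$, and its incident edges with their costs and capacities, and it must output the flow on these edges. After one round we may take the identifiers to be $1,\dots,n$. A value is \emph{public} if all vertices know it. A vector indexed by the edges is \emph{local} if both endpoints of each edge know its entry.

The notation $\Ot$ hides powers of $\log n$, and high probability means $1-O(n^{-C})$ for an arbitrary fixed integer $C\geq 1$. If $n$ is bounded by a constant or $\log M>n$, then broadcasting the whole graph takes $O(n\log(nM))=O(\log^2M)$ rounds. So we assume that $n$ is sufficiently large and that $\log M\le n$. Our parameters are expressed in terms of
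\[ \alpha:=1/\ln^2 n. \]

\subsection{Leverage Scores and Spectral Sparsification}\label{sc:prelim}
Operations on vectors are coordinatewise. We write $\langle h,h'\rangle_w=\sum_ew_eh_eh'_e$, with norm $\|h\|_w$, and $\|y\|_L=\sqrt{y^TLy}$. By $\tilde L\approx_\epsilon L$ we mean $(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L$.

Consider a connected directed multigraph without loops and with $m\le2n^2$ edges, where $m$ is public. Let $B\in\R^{m\times(n-1)}$ be its incidence matrix with the column of $s$ removed. The row $b_e^T$ has $+1$ at the head of $e$ and $-1$ at its tail. For \emph{conductances} $g\in\R^m_{>0}$, the \emph{Laplacian}, the \emph{leverage scores} and the \emph{regularized scores} are
\[ L=B^T\diag(g)B,\qquad \tau_e=g_e\,b_e^TL^{-1}b_e,\qquad \sigma_e=\tau_e+1/m. \]
The $\tau_e$ are the diagonal entries of $P=\diag(g)^{1/2}BL^{-1}B^T\diag(g)^{1/2}$, an orthogonal projection of rank $n-1$. Hence $\sum_e\sigma_e=n$, $\sum_fP_{ef}^2=\tau_e$ and $P_{ef}^2\le\tau_e\tau_f$. The next lemma is standard (see~\cite{LS19}); we include its proof.

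\begin{lemma}\label{lm:scores}
If $g$ varies differentiably, then $\dot\sigma/\sigma=J(\dot g/g)$ for a matrix $J$ that is self-adjoint with respect to $\langle\cdot,\cdot\rangle_\sigma$ and has eigenvalues in $[0,1]$. Moreover, $|(Jh)_e-\frac{\tau_e}{\sigma_e}h_e|\le\|h\|_\sigma$ for all $h\in\R^m$ and all $e$.
\end{lemma}
\begin{proof}
The derivative of $L^{-1}$ is $-L^{-1}\dot LL^{-1}$. This gives $\dot\tau=Q(\dot g/g)$ with $Q=\diag(\tau)-P\circ P$, where $P\circ P$ has entries $P_{ef}^2$. Put $J=\diag(\sigma)^{-1}Q$. We have $Q\succeq0$ by diagonal dominance, and $Q\preceq\diag(\sigma)$ because $P\circ P\succeq0$ by the Schur product theorem. Finally, Cauchy--Schwarz gives $(\sum_fP_{ef}^2h_f)^2\le\tau_e\sum_fP_{ef}^2h_f^2\le\tau_e^2\|h\|_\sigma^2$.
\end{proof}

We use the sampling theorem of Spielman and Srivastava~\cite{SS11} in the following form, which is a direct consequence of the matrix Chernoff bound~\cite[Theorem 1.1]{Tro12}.

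\begin{theorem}\label{thm:sampling}
Let $0<\epsilon<1$ and $K\ge1$. Keep each edge $e$ independently with probability $p_e\ge\min\{1,K\tau_e\}$, and give it conductance $g_e/p_e$ if it is kept. With probability at least $1-2n\exp(-K\epsilon^2/3)$, the Laplacian $\tilde L$ of the kept edges satisfies $\tilde L\approx_\epsilon L$.
\end{theorem}

\section{Spectral Sparsifiers from Known Scores}\label{sc:sparsify}
In this section we show that a sparsifier is easy to publish once the scores are roughly known. It suffices to spread the edges evenly over their endpoints. Anari and Haqi~\cite{AH26} do this for leverage scores in the BCC; we use the peeling procedure of Barenboim and Elkin~\cite{BE10}.

\begin{lemma}\label{lm:sparsify}
Let $g$ and $w$ be local vectors such that the entries of $g$ and $1/g$ are at most $(nM)^{O(1)}$, and such that the regularized scores of $g$ satisfy $w/2\le\sigma\le2w$. Then a public matrix $\tilde L\approx_{2\alpha^6}L$ can be computed in $\Ot(\log M)$ rounds, with failure probability $n^{-\Omega(\log n)}$.
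\end{lemma}
\begin{proof}
The edges inside a nonempty vertex set $S$ index a principal submatrix of $P$ of rank at most $|S|-1$, with eigenvalues in $[0,1]$. So their $\tau_e$ sum to at most $|S|-1$, and their $w_e$ sum to at most $2|S|$. Thus at least half of the vertices of $S$ have $w$-weighted degree at most $8$ inside $S$.

Start with $S=V$. In each round, these vertices announce that they leave $S$ and become the owners of their edges inside $S$, with ties going to the smaller identifier. After $O(\log n)$ rounds every edge has an owner, and each vertex owns weight at most $8$.

The owner keeps $e$ with probability $p_e=\min\{1,2\alpha^{-13}w_e\}$. It broadcasts each kept edge together with $g_e/p_e$, rounded to relative error $\alpha^7$. By a Chernoff bound, every vertex keeps $O(\alpha^{-13})$ edges, except with probability $n^{-\Omega(\log n)}$. Now apply Theorem~\ref{thm:sampling} with $K=\alpha^{-13}$ and $\epsilon=\alpha^6$.
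\end{proof}

\section{A Circulation Solver}\label{sc:solver}
In this section we solve the problem
\[ \mathrm{OPT}=\min\{q^Tx: B^Tx=0,\ 0\le x\le c\} \]
on a multigraph as in Section~\ref{sc:prelim}. We call the feasible points \emph{circulations}; they form a polytope with integral vertices. The costs $q$ and the capacities $c>0$ are integral and local. We assume that every other vertex is adjacent to $s$, that $B^Tc=0$, and that a public number $Z=(nM)^{O(1)}$ satisfies $Z\ge n^5$ and $Z\geq\sum_e(1+|q_e|)c_e$. Section~\ref{sc:flow} arranges all of this.

\subsection{Centers and Weights}
A \emph{state} is a pair $(w,\mu)$ with $w\in\R^m_{>0}$ and $\mu>0$. Given a state and potentials $y\in\R^{n-1}$, define
\begin{equation}\label{eq:flow}
\ell=By-q,\qquad a=\frac{\pi\mu w}{c},\qquad d=\sqrt{\ell^2+a^2},\qquad x=\frac c2+\frac c\pi\arctan\frac\ell a .
\end{equation}
Then $0<x<c$ and
\begin{equation}\label{eq:slope}
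\partial x_e/\partial\ell_e=\mu w_e/d_e^2 .
\end{equation}

\begin{lemma}\label{lm:center}
Every state has a unique $y$ with $B^Tx=0$, called its \emph{center}, and this $y$ depends smoothly on the state. At the center, $q^Tx\le\mathrm{OPT}+\mu\|w\|_1$, and $\rho=\ell/a$ satisfies $\min\{|\rho_e|,\rho_e^2\}\le Z/(\mu w_e)$ for all $e$.
\end{lemma}
\begin{proof}
The vector $B^Tx=B^T(x-c/2)$ is the gradient of $y\mapsto\sum_e\frac{c_e}\pi\int_0^{\ell_e}\arctan(r/a_e)\,dr$. This function has a positive definite Hessian and tends to infinity with $\|y\|$. So it has a unique critical point, which is smooth in the state by the implicit function theorem.

For any circulation $x'$ we have $q^T(x-x')=\ell^T(x'-x)$. If $\ell_e>0$, then $x'_e-x_e\le c_e-x_e=\frac{c_e}\pi\arctan(a_e/\ell_e)\le\mu w_e/\ell_e$. The case $\ell_e<0$ is symmetric. Hence $q^T(x-x')\le\mu\|w\|_1$.

Taking $x'=c/2$ in the same identity gives $\sum_e\mu w_e\rho_e\arctan\rho_e=q^T(c/2-x)\le Z/2$. The last claim follows because $\rho_e\arctan\rho_e\ge\frac12\min\{|\rho_e|,\rho_e^2\}$.
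\end{proof}

From now on, $y$ is the center and $\ell,d,x$ are evaluated there. A tilde, as in $\tilde d$ and $\tilde x$, indicates evaluation at an estimate $\tilde y$.

\begin{definition}
The conductances of a state are $g=w^{1-\alpha}/d^2$. Let $L$ be their Laplacian and $\sigma$ their regularized scores. The \emph{imbalance} of the state is $\xi=\ln(\sigma/w)$, and the state is \emph{balanced} if $\|\xi\|_\infty\le\alpha^2$.
\end{definition}

A balanced state has $\frac1{2m}\le w_e\le2$ and $n/2\le\|w\|_1\le2n$. In particular, the tilt $w_e^{-\alpha}$ is $1+o(1)$. Cauchy--Schwarz gives $(b_e^Ty')^2\le(\tau_e/g_e)\|y'\|_L^2$, so in a balanced state every $y'\in\R^{n-1}$ satisfies
\begin{equation}\label{eq:norms}
\|By'/d\|_\infty\le2\|y'\|_L\qquad\text{and}\qquad\|By'/d\|_w=(1+o(1))\|y'\|_L .
\end{equation}
This is what makes the center easy to follow.

\begin{lemma}\label{lm:correct}
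In a balanced state, let $\|\tilde y-y\|_L\le\delta\le\alpha$. Then $|\tilde d-d|\le2\delta d$ and $|\tilde x-x|\le\delta c$. If moreover $\tilde L\approx_\alpha L$, then $\|\tilde y-\tilde L^{-1}B^T\tilde x/\mu-y\|_L\le\delta/4$.
\end{lemma}
\begin{proof}
By~\eqref{eq:norms}, $\ell_e$ changes by at most $2\delta d_e$ along the segment from $y$ to $\tilde y$, and hence so does $d_e$. By~\eqref{eq:slope} and the mean value theorem, $\tilde x-x=\mu\diag(\bar g)B(\tilde y-y)$ with $\bar g_e=(1+o(1))w_e/d_e^2=(1+o(1))g_e$. The bound on $\tilde x-x$ follows from $\mu w_e/d_e\le c_e/\pi$. Since $B^Tx=0$, the vector in the last claim is $(I-\tilde L^{-1}\bar L)(\tilde y-y)$, where $\bar L=B^T\diag(\bar g)B$. The matrices $L,\bar L,\tilde L$ agree spectrally up to a factor $1+o(1)$, so its $L$-norm is $o(\delta)$.
\end{proof}

\subsection{Changing the Weights}
Set $\kappa=\alpha^8$ and $\eta=\alpha^2/\sqrt n$. A direction $z\in\R^m$ is \emph{admissible} if $1\le\|z\|_w\le5$ and $\|z\|_\infty\le\alpha^{-2}$. A \emph{step} in direction $z$ leads to the state
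\[ w'=w\exp(\kappa z),\qquad \mu'=\mu\exp(-\kappa\eta). \]
We mark the quantities of the new state by a prime. The following lemma says that the imbalance moves against $z$, whichever admissible $z$ we choose.

\begin{lemma}\label{lm:step}
Suppose that $\|\xi\|_\infty\le\alpha^3$. Take a step in an admissible direction $z$, and write $\xi'=\xi+\kappa\Delta$. Then the new state is balanced, $L'\approx_{O(\alpha^6)}L$, $\|y'-y\|_L=O(\kappa)$, and
\begin{enumerate}
\item[(a)] $\|\Delta\|_\infty=O(\alpha^{-2})$ and $\|\Delta\|_w=O(1)$;
\item[(b)] $z_e\Delta_e\le0$ whenever $|z_e|=\alpha^{-2}$;
\item[(c)] $\langle z,\Delta\rangle_w\le-\alpha/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We pass through the states $(w\exp(\lambda z),\mu\exp(-\lambda\eta))$ for $0\le\lambda\le\kappa$, and write a dot for the derivative in $\lambda$. We first prove (a)--(c) with $\dot\xi$ in place of $\Delta$, at any time $\lambda$ at which the state is balanced. At such a time, the initial weights, the current weights and the current $\sigma$ agree up to a factor $1+O(\alpha^2)$. So for vectors of norm $O(1)$, we may switch between the three inner products at an additive cost of $O(\alpha^2)$. Norms and inner products without a subscript use the current weights.

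\medskip\noindent\textbf{Step 1: The response of the conductances.}
Put
\[ r=\dot a/a=z-\eta\one,\qquad \beta=\ell/d\in[-1,1]^m,\qquad \gamma=B\dot y/d, \]
and note that $\|\eta\one\|=O(\alpha^2)$. Since $x_e$ depends only on $\ell_e/a_e$, equation~\eqref{eq:slope} gives $\dot x=\mu w(\gamma-\beta r)/d$. Flow conservation gives $\dot y^TB^T\dot x=0$, which reads
\begin{equation}\label{eq:orth}
\langle\gamma,\gamma-\beta r\rangle=0 .
\end{equation}
Hence $\|\gamma\|\le\|r\|=O(1)$. By~\eqref{eq:norms}, also $\|\dot y\|_L=O(1)$ and $\|\gamma\|_\infty=O(1)$.

Next, $\dot d/d=\beta\gamma+(1-\beta^2)r$. The vector $k=r-2\dot d/d=-r-2\beta(\gamma-\beta r)$ satisfies
\[ \|k\|^2\le\|r\|^2+4\langle\beta r,\gamma-\beta r\rangle+4\|\gamma-\beta r\|^2=\|r\|^2+4\langle\gamma,\gamma-\beta r\rangle=\|r\|^2 , \]
by $|\beta_e|\le1$ and~\eqref{eq:orth}. Now $\dot g/g=(1-\alpha)z-2\dot d/d=h-\alpha z$, where $h=k+\eta\one$. We have shown that
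\begin{equation}\label{eq:h}
\|h\|_\sigma\le\|z\|_\sigma+O(\alpha^2)\qquad\text{and}\qquad h_e=(2\beta_e^2-1)z_e+O(1).
\end{equation}

\noindent\textbf{Step 2: The response of the imbalance.}
By Lemma~\ref{lm:scores}, $\dot\xi=J(h-\alpha z)-z$. So $\|\dot\xi\|_\sigma=O(1)$, and the coordinate bound of that lemma together with~\eqref{eq:h} gives
\[ \dot\xi_e=-\Big(1-\frac{\tau_e}{\sigma_e}(2\beta_e^2-1-\alpha)\Big)z_e+O(1). \]
The factor in large parentheses lies in $[\alpha,3]$. This proves (a). It also proves (b), because the first term has absolute value at least $1/\alpha$ when $|z_e|=\alpha^{-2}$.

For (c), let $\nu=\|z\|_\sigma$ and $j=\|Jz\|_\sigma$. As $J$ is self-adjoint with eigenvalues in $[0,1]$, we have $j\le\nu$ and $\langle z,Jz\rangle_\sigma\ge j^2$. Therefore
\[ \langle z,\dot\xi\rangle_\sigma=\langle Jz,h\rangle_\sigma-\alpha\langle z,Jz\rangle_\sigma-\nu^2\le j\nu-\alpha j^2-\nu^2+O(\alpha^2)\le-\alpha\nu^2+O(\alpha^2), \]
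where we used that $j\nu-\alpha j^2$ is increasing in $j$ on $[0,\nu]$. Since $\nu^2\ge1-O(\alpha^2)$, this proves (c).

\medskip\noindent\textbf{Step 3: Integration.}
While the state is balanced, $\|\dot\xi\|_\infty=O(\alpha^{-2})$. So $\|\xi\|_\infty$ stays below $\alpha^3+O(\alpha^6)$ and cannot reach $\alpha^2$, and the bounds above hold for all $\lambda\in[0,\kappa]$. They pass to $\Delta$, which is the average of $\dot\xi$. The claims on $L'$ and $y'$ follow by integrating $\|\dot g/g\|_\infty=O(\alpha^{-2})$ and $\|\dot y\|_L=O(1)$.
\end{proof}

We will only know an estimate $\tilde\xi$ of the imbalance, so we choose $z$ by a rule that tolerates small errors. Let $p=\alpha^{-4}$ and
\[ \Phi(\xi)=\sum_e\exp(p|\xi_e|),\qquad \psi(\xi)=\sign(\xi)\exp(p|\xi|), \]
with $\sign(0)=1$. Then $\Phi$ is convex and $p\,\psi(\xi)$ is a subgradient at $\xi$. For a scale $\theta>0$, define
\begin{equation}\label{eq:dir}
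z_e=\median\big(-\alpha^{-2},\ \theta\,\psi(\tilde\xi)_e/w_e,\ \alpha^{-2}\big).
\end{equation}

\begin{lemma}\label{lm:potential}
Suppose that $\|\xi\|_\infty\le\alpha^3$, that $\|\tilde\xi-\xi\|_\infty=O(\alpha^6)$, and that the direction~\eqref{eq:dir} is admissible. Then the step in this direction satisfies $\Phi(\xi')\le\Phi(\xi)+m$.
\end{lemma}
\begin{proof}
By convexity, $\Phi(\xi')-\Phi(\xi)\le p\kappa\sum_e\psi(\xi')_e\Delta_e$. By Lemma~\ref{lm:step}(a), $p\|\xi'-\tilde\xi\|_\infty=O(\alpha^2)$. Hence
\[ \psi(\xi')_e=(1+\epsilon_e)\,\psi(\tilde\xi)_e+O(1)\qquad\text{with }|\epsilon_e|=O(\alpha^2). \]
Indeed, if the two signs agree then no additive term is needed, and otherwise both values of $\psi$ are $O(1)$. The additive terms contribute $O(p\kappa\alpha^{-2}m)=O(\alpha^2m)\le m$.

It remains to show that the other terms have a negative sum. We have $\theta\psi(\tilde\xi)_e\Delta_e\le w_ez_e\Delta_e$ for every $e$. This is an equality if $z_e$ is not clipped. Otherwise the left side is the right side times a factor of at least $1$, and the right side is nonpositive by (b). So by (a) and (c),
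\[ \theta\sum_e(1+\epsilon_e)\psi(\tilde\xi)_e\Delta_e\le\langle z,\Delta\rangle_w+O(\alpha^2)\|z\|_w\|\Delta\|_w\le-\alpha/2+O(\alpha^2)<0. \qedhere \]
\end{proof}

\subsection{Main Algorithm}
Algorithm~\ref{alg:main} keeps $\tilde y$ and $\mu$ public and $w$ local. By~\eqref{eq:flow}, both endpoints of an edge can then evaluate $\tilde d_e$ and $\tilde x_e$. The symbols $\tilde d$ and $\tilde x$ always refer to the current values of $\tilde y$, $w$ and $\mu$.

\begin{algorithm}[ht]
\caption{\textsc{Circulate}$(w)$}\label{alg:main}
Set $\mu=Z^3$ and $\tilde y=0$.\;
\While{$\mu>Z^{-3}$}{
Apply Lemma~\ref{lm:sparsify} to $\tilde g=w^{1-\alpha}/\tilde d^{\,2}$ and $w$, obtaining $\tilde L$.\label{ln:sparsify}\;
Set $\tilde\xi_e=\ln\big((\tilde g_e\,b_e^T\tilde L^{-1}b_e+1/m)/w_e\big)$ for every edge $e$.\label{ln:estimate}\;
Choose $\theta$ such that the direction $z$ in~\eqref{eq:dir} is admissible.\label{ln:theta}\;
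$w\leftarrow w\exp(\kappa z)$ and $\mu\leftarrow\mu\exp(-\kappa\eta)$.\label{ln:step}\;
Each vertex $v\neq s$ broadcasts its excess $(B^T\tilde x)_v$; then $\tilde y\leftarrow\tilde y-\tilde L^{-1}B^T\tilde x/\mu$.\label{ln:correct}\;
}
Repeat line~\ref{ln:correct} another $\lceil\log_2Z\rceil$ times.\;
\Return{$\tilde x$, with each entry rounded to the nearest integer.}
\end{algorithm}

\begin{theorem}\label{thm:solver}
Suppose that there is a unique optimal integral circulation $x^*$. Let $w$ be a local vector such that the state $(w,Z^3)$ has $\|\xi\|_\infty\le\alpha^4$ and $\|y\|_L\le\alpha^6$. Then with high probability \textsc{Circulate}$(w)$ returns $x^*$ in $\Ot(\sqrt n\log^2M)$ rounds.
\end{theorem}
\begin{proof}
The loop has $T=O(\log Z/(\kappa\eta))=\Ot(\sqrt n\log M)$ iterations, and $T\le n^2$ because $\log M\le n$. Each call of Lemma~\ref{lm:sparsify} uses fresh random bits, so by a union bound we may assume that no call whose hypotheses hold fails.

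\medskip\noindent\textbf{Precision.}
Consider a balanced state with $Z^{-4}\le\mu\le Z^3$. The entries of $a$ lie between $(nM)^{-O(1)}$ and $(nM)^{O(1)}$. By Lemma~\ref{lm:center}, so do those of $d=a\sqrt{1+\rho^2}$ and of $g$. The same holds for the eigenvalues of $L$, since $I\preceq B^TB\preceq2mI$. Every excess has absolute value at most $Z$. Thus, when $\tilde L\approx_\alpha L$, rounding the excesses to $O(\log(nM))$ bits changes the result of line~\ref{ln:correct} by at most $Z^{-2}$ in the $L$-norm. By Lemma~\ref{lm:correct}, this line then turns an error $\delta\le\alpha$ into an error of at most $\delta/4+Z^{-2}$.

\medskip\noindent\textbf{Invariant.}
We show that after $i$ iterations
\[ \Phi(\xi)\le(i+3)m\qquad\text{and}\qquad\|\tilde y-y\|_L\le\alpha^6 . \]
This holds for $i=0$ by assumption. The first bound implies $\Phi(\xi)\le n^5$, and so $\|\xi\|_\infty\le5\alpha^4\ln n\le\alpha^3$.

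Assume the invariant at the start of an iteration. Lemma~\ref{lm:correct} gives $\tilde g_e=(1+O(\alpha^6))g_e$, so the regularized scores of $\tilde g$ are within a factor $2$ of $w$. Hence Lemma~\ref{lm:sparsify} applies in line~\ref{ln:sparsify}, and $\tilde L\approx_{O(\alpha^6)}L$. It follows that line~\ref{ln:estimate} produces a local vector with $\|\tilde\xi-\xi\|_\infty=O(\alpha^6)$.

In line~\ref{ln:theta} we try $\theta=2^{-j}$ for all integers $0\le j\le\alpha^{-2}$. We have $1\le|\psi(\tilde\xi)_e|\le2n^5$. So $\|z\|_w\ge\sqrt{n/8}$ for $\theta=1$, and $\|z\|_w<1$ for the smallest $\theta$. Halving $\theta$ reduces $\|z\|_w$ by a factor of at most $2$, so some $\theta$ gives $2\le\|z\|_w\le4$. For each $\theta$, every vertex broadcasts the sum of $w_ez_e^2$ over its outgoing edges, up to error $1/(4n)$. This reveals all the norms up to error $1/2$. All vertices pick the first $\theta$ whose estimate lies in $[3/2,9/2]$, and the resulting $z$ is admissible and local.

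By Lemma~\ref{lm:potential}, line~\ref{ln:step} increases $\Phi$ by at most $m$. By Lemma~\ref{lm:step}, the new state is balanced, $\tilde L\approx_\alpha L'$, and $\|\tilde y-y'\|_{L'}\le2\alpha^6$. Line~\ref{ln:correct} reduces this error to $\alpha^6/2+Z^{-2}\le\alpha^6$, which restores the invariant.

\medskip\noindent\textbf{Output.}
After the final repetitions of line~\ref{ln:correct} we have $\|\tilde y-y\|_L\le3Z^{-2}$. Hence $\|\tilde x-x\|_\infty\le3/Z$ by Lemma~\ref{lm:correct}. By Lemma~\ref{lm:center}, $q^Tx\le\mathrm{OPT}+2nZ^{-3}$. Write $x$ as a convex combination of integral circulations. Those other than $x^*$ cost at least $\mathrm{OPT}+1$, so their coefficients sum to at most $2nZ^{-3}$. Thus $\|x-x^*\|_\infty\le2nZ^{-2}$, and rounding $\tilde x$ gives $x^*$.

Each line of the loop takes $\Ot(\log M)$ rounds, which gives the stated total.
\end{proof}

\section{Minimum Cost Maximum Flow}\label{sc:flow}
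In this section we reduce the flow problem to Theorem~\ref{thm:solver}. As in Daitch and Spielman~\cite{DS08} and in~\cite{FV22}, we add expensive edges to obtain a starting point, and we make the optimum unique by a variant of the isolation lemma~\cite{MVV87,KS01}. We make two changes. The added edges get very large capacities, so that the initial scores are known. Also, we draw one random number per vertex rather than per edge, so that the perturbed costs are local. Products of a shared random number and an edge identifier also appear in the isolation schemes for matchings of Nederlof et al.~\cite{NPSW22}.

\begin{restated}
Let $G$ be a directed graph on $n$ vertices whose costs are integers in $[-M,M]$ and whose capacities are integers in $[1,M]$. With high probability, a minimum cost maximum $s$-$t$ flow in $G$ can be computed in $\Ot(\sqrt n\log^2M)$ rounds of the Broadcast Congested Clique.
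\end{restated}
\begin{proof}
\textbf{Step 1: A circulation problem.}
Add a \emph{return edge} $(t,s)$ with capacity $nM$ and cost $-nM$. Let $c^{\rm in}_v,c^{\rm out}_v\le2nM$ be the total capacities that now enter and leave $v$, and let $U=(nM)^5$. For each $v\ne s$, add two \emph{auxiliary edges} of cost $2nM$: an edge $(s,v)$ of capacity $U+c^{\rm out}_v$ and an edge $(v,s)$ of capacity $U+c^{\rm in}_v$. The resulting multigraph has $m\le2n^2$ edges and satisfies $B^Tc=0$. Each vertex broadcasts its two new capacities and its out-degree, which makes $c$ local and $m$ and $\|c\|_1$ public.

Every simple directed cycle through an auxiliary edge has positive cost, so an optimal circulation uses no auxiliary edge. It thus consists of an $s$-$t$ flow $f$ in $G$, whose value is sent back along the return edge. This edge is not saturated, and an augmenting path for $f$ would cost at most $(n-1)M$ per unit. Hence $f$ is a maximum flow, and therefore a cheapest one.

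\medskip\noindent\textbf{Step 2: A unique optimum.}
Let $\id(e)\in\{1,\dots,3n\}$ be the identifier of the head of $e$, increased by $n$ for auxiliary edges and by $2n$ for the return edge. Edges with the same tail have different labels. Put $\Lambda=3n\|c\|_1$ and $N=n^{C+1}\Lambda$. Each vertex $u$ broadcasts a uniformly random $R_u\in\{1,\dots,N\}$, and the cost $q_e$ of each edge $e$ leaving $u$ is replaced by
\[ 2N\Lambda q_e+R_u\id(e). \]
The second terms add between $0$ and $N\Lambda$ to the cost of a circulation. So an integral circulation that is optimal for the new costs is also optimal for the old ones. From now on, $q$ denotes the new costs.

Let $S_u(x)=\sum_e\id(e)x_e$, summed over the edges leaving $u$. Fix all random numbers except $R_u$. The optimal cost is the minimum of finitely many affine functions of $R_u$, one for each integral circulation $x$. Their slopes $S_u(x)$ are integers in $[0,\Lambda]$, so the minimum has at most $\Lambda$ breakpoints. Unless $R_u$ is a breakpoint, all optimal integral circulations have the same value of $S_u$. With probability at least $1-n\Lambda/N=1-n^{-C}$, this holds for every $u$.

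In this event, suppose that $x\ne x'$ are optimal integral circulations. By flow decomposition, $x'-x$ is a sum of signed unit flows $\chi$ around simple undirected cycles, each agreeing in sign with $x'-x$. Each $x+\chi$ is a circulation, so $q^T\chi\ge0$. These costs sum to zero, so each $x+\chi$ is optimal. Fix one such $\chi$, an edge $e$ of its cycle, and the tail $u$ of $e$. Let $e'$ be the other edge of the cycle at $u$. Then $S_u(\chi)=\pm\id(e)$ if $e'$ enters $u$, and $S_u(\chi)=\pm(\id(e)-\id(e'))$ if $e'$ leaves $u$. In both cases $S_u(x+\chi)\ne S_u(x)$, a contradiction.

\medskip\noindent\textbf{Step 3: The initial weights.}
The vertices compute $Z=\sum_e(1+|q_e|)c_e$ by broadcasting partial sums. We have $n^5\le Z\le(nM)^{O(1)}$. Let $\mu=Z^3$, and let $w_e=1/2+1/m$ for auxiliary edges and $w_e=1/m$ for all others. Since $Z/(\mu w_e)=O(n^{-8})$, Lemma~\ref{lm:center} gives $\rho_e^2=O(n^{-8})$. Therefore
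\[ g_e=\big(1+O(n^{-8})\big)\frac{c_e^2}{\pi^2\mu^2w_e^{1+\alpha}} . \]
Auxiliary edges have capacity $(1+O(n^{-4}))U$, so their conductances are $(1+O(n^{-4}))g_0$ for a common value $g_0$. Every other edge has $g_e/g_0=O(m(nM)^2/U^2)=O(n^{-6})$. It follows that $L\approx_{O(n^{-4})}2g_0I$. Thus $\tau_e=1/2+O(n^{-4})$ on auxiliary edges and $\tau_e=O(n^{-6})$ on the others, which gives $\|\xi\|_\infty=O(n^{-4})\le\alpha^4$.

Finally, $|b_e^Ty|/d_e\le|\rho_e|+|q_e|/a_e=O(n^{-4})$, so~\eqref{eq:norms} gives $\|y\|_L=O(n^{-3})\le\alpha^6$. All hypotheses of Theorem~\ref{thm:solver} now hold. The three steps take $\Ot(\log M)$ rounds, and the restriction of $x^*$ to the edges of $G$ is the required flow.
\end{proof}

\section{Conclusion}
The $\sqrt n$ in Theorem~\ref{thm:main} enters in one place: the decrease of $\mu$ disturbs the imbalance by $\|\eta\one\|_w=\Theta(\eta\sqrt n)$, and this must stay below the gain $\alpha$ from the tilt. Lemmas~\ref{lm:step} and~\ref{lm:potential} do not use that $B$ is an incidence matrix, so they may also shorten other applications of the Lee--Sidford method. Whether polynomially fewer than $\sqrt n$ rounds suffice for minimum cost flow in the Broadcast Congested Clique is, to our knowledge, still open.

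\end{document}
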